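\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\BC{\mathcal{B}}
\def\MC{\mathcal{M}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\1{\mathbf{1}}
\def\be{\beta}
\def\pa{\partial}
\def\ep{\epsilon}
\def\de{\delta}
\def\ga{\gamma}
\def\la{\lambda}
\def\La{\Lambda}
\def\si{\sigma}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Best-of options on three and four stocks with unequal volatilities:
explicit hedge prices in the centered interval model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the hedging game of Kolokoltsov's interval model for calls on the
maximum and multiple-strike options on three or four stocks. The intervals
of returns are assumed to be centered at the risk free return. Their widths,
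the initial prices, the strikes and the number of periods are arbitrary.
The hedge price, a hedging strategy and a worst case risk neutral law are
found explicitly, and this law maximizes all tail probabilities of the
payoff at once. For five or more stocks such a law need not exist.
In the diffusion limit we obtain explicit solutions of the nonlinear
Black-Scholes equation in dimensions three and four, with arbitrary
volatilities. A call on the maximum of three stocks then costs a bond plus
three Black-Scholes calls minus a fourth one. For three stocks with
non-centered intervals we show that the Bellman operator preserves
sub-modularity on the binomial grid, so that the known one-period formula
can be iterated.
\end{abstract}

\section{Introduction}

In the game-theoretic theory of rainbow options of Kolokoltsov
\cite{Ko98}, \cite{Ko11}, the return of each of $J$ stocks is only known to
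lie in a given interval, and an option is priced by the least capital that
covers it against all moves of Nature. The leading examples are the option
on the best of $J$ stocks and cash, the call on the maximum and the
multiple-strike option. For two stocks Nature's best reply never changes,
and these options have prices of Cox-Ross-Rubinstein and Black-Scholes type.
With three stocks the best reply depends on the position, and the problem
becomes nonlinear. At this point the explicit theory of \cite{Ko11} ends with
a formula for one period, and it is left open there how to iterate it.

The aim of this paper is to solve the multi-period problem for three and
four stocks, with no relation imposed between their volatilities or strikes.
In discrete time we assume that the intervals are centered at the risk free
return. In the diffusion scaling of \cite{Ko11} they are centered
asymptotically, which is enough. For instance, the hedge price of
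$(\max(S^1,S^2,S^3)-K)^+$ converges to
\begin{equation}
\label{eqintro}
e^{-rT}\left[K_*-K+C_1(K_*)+C_2(K_*)+C_3(K_*)-C_{123}(K_*)\right].
\end{equation}
Here $K_*\ge K$ is an explicit effective strike, $C_i$ is the undiscounted
Black-Scholes call on the $i$th stock, and $C_{123}$ is the same function for
a fictitious log-normal asset of volatility
$(\si_1^{-1}+\si_2^{-1}+\si_3^{-1})^{-1}$. For four stocks the last term is
replaced by a series of such calls.

The solution rests on the following fact. Cut the payoff into digital
layers, one for each level $L$. There are three ways to split four stocks
into two pairs that move against each other. For each layer at least two of
these splittings turn out to be optimal, and the one that may fail is the same
for all layers. Hence the nonlinear pricing operator acts additively on the
layers, and each layer can be priced by the method of images. For the same
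reason the hedge price is additive on any two best-of options on these
stocks. The number four is sharp: we give a five-stock market in which no
law is optimal for all layers.

The paper is arranged as follows. Section \ref{secgame} describes the game
and the payoffs. Sections \ref{secone} and \ref{secchain} contain no finance.
They solve a control problem for four coupled random walks.
Section \ref{secback} translates the solution into prices and hedges, and
contains the main result, Theorem \ref{thmain}. Section \ref{secfive} gives
the counterexample with five stocks. Section \ref{secsub} shows that the
one-period formula for three stocks can be iterated for all sub-modular
payoffs and all intervals. In Section \ref{seclimit} we pass to continuous
time and prove \eqref{eqintro} and its four-stock version.

Let us place these results in the literature. For a known correlation matrix,
options on the maximum were priced by Stulz \cite{St} and Johnson \cite{Jo}.
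In the interval model the two-color formula is due to Kolokoltsov \cite{Ko98},
and the one-period three-color formula to Hucki and Kolokoltsov \cite{HuKo}.
Matsuda and Takemura \cite{MaTa} give closed forms of the upper price for
super-modular payoffs in any dimension and for sub-modular payoffs in
dimension two; see also K\c{e}dra, Libman and Steblovskaya \cite{KLS} and, in
continuous time, Romagnoli and Vargiolu \cite{RoVa}. These are cases where
the pricing problem reduces to a linear one. The maximum of three or more
stocks with centered returns is not among them.

The closest nonlinear results concern prediction with expert advice, whose
limiting equation (Drenska and Kohn \cite{DrKo}) is the additive version of
ours, with equal volatilities and no strikes. Gravin, Peres and Sivan
\cite{GPS} solved the three-expert game with geometric stopping and related
the four-expert game to a walk between two walls. The four-expert equation was
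solved by Bayraktar, Ekren and Y.~Zhang \cite{BEZ1} and by Bayraktar, Ekren and
X.~Zhang \cite{BEZ2}. The five-expert equation was solved recently by Calder and
Drenska \cite{CD1}, \cite{CD2} and, for geometric stopping, by Bayraktar, Ekren
and Kolliopoulos \cite{BEK}. The paper \cite{CD2} also writes the four-expert
solution as a Gaussian series, and \cite{CD3} shows that no rank strategy is
globally optimal beyond five experts. All these solutions use symmetry under
permutations, which allows one to guess a rank strategy and to solve a linear
equation in the ordered sector. With unequal volatilities this symmetry is
absent, and our rule for Nature is not a function of the ranks of the prices.

The idea of maximizing a maximum level by level is familiar from the
maximally dependent variables of Lai and Robbins \cite{LaRo}, where all joint
laws with given marginals are allowed. Here the joint law has to be built one
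step at a time, and the answer is different. Without its last term,
\eqref{eqintro} is an upper bound of their type.

{\bf Notations.} We write $y\circ z$ for the coordinate-wise product,
$x\vee y$ and $x\wedge y$ for the coordinate-wise maximum and minimum,
$e_i$ for the basis vectors and $\1$ for their sum. A function $\phi$ is
sub-modular if $\phi(x\vee y)+\phi(x\wedge y)\le\phi(x)+\phi(y)$.
A chain is a set of vectors that is totally ordered by the coordinate-wise
order. The standard normal distribution function is $\Phi$.

\section{The hedging game and best-of payoffs}
\label{secgame}

In each period the bond is multiplied by $\rho\ge1$, and the $i$th stock by a
number $\xi^i\in[d_i,u_i]$ chosen by Nature, where $0<d_i<\rho<u_i$.
By \cite[Theorem 2.1]{Ko11}, the least capital that hedges the payoff
$f(S_n)$ from the initial prices $S_0=z$ is $\rho^{-n}(\BC^nf)(z)$, where
\begin{equation}
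\label{eqBell}
(\BC f)(z)=\min_{\ga\in\R^J}\max_{\xi}
\left[f(\xi\circ z)-(\ga,\xi\circ z-\rho z)\right].
\end{equation}
In the {\it binomial model} $\xi$ is restricted to the vertices of the box
$\prod[d_i,u_i]$. Linear programming duality then gives
$(\BC f)(z)=\max\E f(\xi\circ z)$, the maximum being over the laws on the
vertices with $\E\xi=\rho\1$. If $f$ is convex, the maximum in \eqref{eqBell}
is attained at a vertex, and $\BC f$ is again convex. So the two models have
the same prices and the same minimizers $\ga$ for convex payoffs.
From now on $\BC$ denotes the binomial operator. All results apply to the
interval model whenever the payoff is convex.

We call the model {\it centered} if
\begin{equation}
\label{eqcent}
u_i=\rho(1+\be_i),\qquad d_i=\rho(1-\be_i)
\end{equation}
with arbitrary $\be_i\in(0,1)$. A vertex is then given by
$\xi^i=\rho(1+\be_i\ep_i)$ with $\ep\in\{-1,1\}^J$. A law on paths is
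{\it risk neutral} if each sign vector has mean zero given the past.
If $Z_n$ is the sum of the $n$ sign vectors, then
\begin{equation}
\label{eqSn}
S_n^i=z^i(u_id_i)^{n/2}(u_i/d_i)^{Z_n^i/2}.
\end{equation}
Writing $f(S_n)=\phi(Z_n)$, we have $(\BC^nf)(z)=(\MC^n\phi)(0)$, where
\begin{equation}
\label{eqM}
(\MC\phi)(x)=\min_{\ga}\max_{\ep\in\{-1,1\}^J}[\phi(x+\ep)-(\ga,\ep)]
=\max_{\E\ep=0}\E\phi(x+\ep).
\end{equation}
By backward induction, $(\MC^n\phi)(x)$ is the maximum of $\E\phi(x+Z_n)$
over risk neutral laws. Under each of them every coordinate of $Z$ is a simple
symmetric random walk. Nature chooses only how these walks are coupled.

Let $g_1,\dots,g_J$ be non-negative functions on $(0,\infty)$ that are all
non-decreasing ({\it call type}) or all non-increasing ({\it put type}).
The sum of the $k$ largest numbers among $g_1(z^1),\dots,g_J(z^J)$ will be
called a {\it $k$-best payoff}. It is convex if all $g_i$ are convex.
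For $k=1$ we speak of a {\it best-of payoff}. The choices
\[
g_i(w)=\max(w,K),\qquad g_i(w)=(w-K)^+,\qquad g_i(w)=(w-K_i)^+
\]
give the three convex examples named in the introduction.

\section{Keeping four walks out of an orthant}
\label{secone}

Let $\La_t$ be the set of $x\in\Z^J$ such that all $x_i+t$ are odd. These
are the positions with $t$ steps to go. In particular, no coordinate vanishes on
$\La_0$. Let $N(x)$ be the number of positive coordinates of $x$. We want
to evaluate
\[
V^k_t=\MC^t\min(k,N)\quad\mbox{on }\La_t .
\]
In this section $k=1$, so Nature maximizes the probability of ending outside
the negative orthant.

For a simple symmetric walk $X_t$ started at zero, and $y+t$ odd, put
$p_t(y)=\P(y+X_t>0)$. Then $p_t(y)=0$ for $y<-t$, and
\begin{equation}
\label{eqp}
p_{t+1}(y)=\tfrac12[p_t(y+1)+p_t(y-1)],\qquad p_t(y)+p_t(-y)=1 .
\end{equation}
Under every risk neutral law, $\E N(x+Z_t)=\sum_ip_t(x_i)$.

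Let $J=4$ and $s=s(x)=x_1+\dots+x_4$. The six {\it pair sums} $x_i+x_j$ are
even on $\La_t$. A sign vector $v$ is {\it balanced} if $s(v)=0$. The six
balanced vectors form three {\it splittings} $\pm v$. Each splitting defines a
risk neutral average
\[
M_v\phi(x)=\tfrac12[\phi(x+v)+\phi(x-v)].
\]
We say that $v$ {\it joins} the pair $\{i,j\}$ if $v_i=v_j$. Each pair is
joined by exactly one splitting. The move $x\mapsto x+v$ preserves $s$, raises
one pair sum by two, lowers the complementary one by two, and preserves the
other four.

Let $D$ be the set of points all of whose pair sums are negative. Outside $D$
Nature wins surely, by moving two coordinates with a non-negative sum in
opposite directions. For fixed $s<0$, the set $D$ is a three-dimensional cube,
and the three splittings move the point parallel to its edges. This suggests
reflecting in the faces of the cube. For even $s<0$ define the finite sum
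\begin{equation}
\label{eqF}
F_t(y,s)=p_t(y)+\sum_{m\ge1}[p_t(ms+y)-p_t(ms-y)].
\end{equation}
From \eqref{eqp}, and by a shift of $m$ for the last identity, we get
\begin{equation}
\label{eqFheat}
F_{t+1}(y,s)=\tfrac12[F_t(y+1,s)+F_t(y-1,s)],
\end{equation}
\begin{equation}
\label{eqFrefl}
F_t(y,s)+F_t(-y,s)=1,\qquad F_t(y,s)+F_t(s-y,s)=0.
\end{equation}
Our candidate for $V^1_t$ is
\begin{equation}
\label{eqW}
W_t(x)=\begin{cases}\sum_{i=1}^4F_t(x_i,s(x)), & x\in D,\\ 1,& x\notin D.\end{cases}
\end{equation}
Call a point {\it critical for a pair} if the sum over this pair is zero and
all other pair sums are negative.

\begin{prop}
\label{propbal}
We have $W_0=\min(1,N)$ and $0\le W_t\le1$. For $x\in\La_{t+1}$ and balanced $v$,
\begin{equation}
\label{eqbal}
M_vW_t(x)\le W_{t+1}(x),
\end{equation}
with equality unless $x$ is critical for a pair joined by $v$.
\end{prop}

\begin{proof}
On $D$ we have
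\begin{equation}
\label{eqneg}
s\pm x_i<0 .
\end{equation}
Indeed, $s-x_1$ is half the sum of three pair sums, and
$s+x_1=\frac23\sum_{j>1}(x_1+x_j)+\frac13(s-x_1)$. So on $D\cap\La_0$ the terms
with $m\ge1$ in \eqref{eqF} vanish and $W_0=N$. Moreover $N\le1$ there.
A point of $\La_0\setminus D$ has a positive coordinate. This proves the first claim.

If $s<0$ and, say, $x_1+x_2=0$, then $x_3+x_4=s$, and \eqref{eqFrefl} gives
$\sum_iF_t(x_i,s)=1$. Now let $x\in D\cap\La_{t+1}$. Its pair sums are at most
$-2$, so $x+v$ either lies in $D$ or has a zero pair sum. In both cases
\begin{equation}
\label{eqsep}
W_t(x+v)=\sum_iF_t(x_i+v_i,s(x)).
\end{equation}
By \eqref{eqFheat}, equality holds in \eqref{eqbal} on $D$. Induction now gives
$0\le W_t\le1$, and therefore \eqref{eqbal} holds outside $D$ as well. It can be
strict only if $x\notin D$ and one of $x\pm v$ lies in $D$. A balanced move
lowers just one pair sum, and lowers it by two. So $x$ must then be critical for
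that pair, which is joined by $v$.
\end{proof}

Thus at each point at most one splitting fails to give equality in
\eqref{eqbal}. Since there are three splittings, {\it for any two points there
is a splitting that gives equality at both}. This allows us to carry
inequalities from one time to the next as if the evolution were linear.

\begin{prop}
\label{proptwo}
The function $W_t$ is sub-modular on $\La_t$. For $x\in\La_{t+1}$ and every
$\ep\in\{-1,1\}^4$, balanced or not,
\begin{equation}
\label{eqanti}
W_t(x+\ep)+W_t(x-\ep)\le2W_{t+1}(x).
\end{equation}
\end{prop}

\begin{proof}
The indicator $1-W_0$ of the negative orthant is super-modular. Suppose that
$W_t$ is sub-modular and $x,y\in\La_{t+1}$. Choose $v$ giving equality in
\eqref{eqbal} at $x\vee y$ and at $x\wedge y$. Then
\begin{align*}
W_{t+1}(x\vee y)+W_{t+1}(x\wedge y)&=M_vW_t(x\vee y)+M_vW_t(x\wedge y)\\
&\le M_vW_t(x)+M_vW_t(y)\le W_{t+1}(x)+W_{t+1}(y).
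\end{align*}

Consider \eqref{eqanti} for $t=0$. It is trivial if $x\notin D$. If
$x\in D\cap\La_1$, the numbers \eqref{eqneg} are even, so
$W_1(x)=\sum_ip_1(x_i)$. As $W_0\le N$, the left side of \eqref{eqanti} is at most
$N(x+\ep)+N(x-\ep)=2\sum_ip_1(x_i)$, as required.
For $t\ge1$ choose $v$ such that $M_vW_{t-1}=W_t$ at both points $x\pm\ep$.
The inequality for $t-1$, applied at $x+v$ and $x-v$, together with \eqref{eqbal}, gives
\[
W_t(x+\ep)+W_t(x-\ep)=M_vW_{t-1}(x+\ep)+M_vW_{t-1}(x-\ep)
\le2M_vW_t(x)\le2W_{t+1}(x).
\qedhere
\]
\end{proof}

Not all extreme risk neutral laws on the cube are supported on two opposite
vertices. We exclude the remaining ones by writing down a minimizer in
\eqref{eqM}. For $x\in D\cap\La_{t+1}$ put
\[
\de_i=\tfrac12[F_t(x_i+1,s)-F_t(x_i-1,s)],\qquad
R(\ep)=W_t(x+\ep)-W_{t+1}(x)-(\de,\ep),
\]
\begin{equation}
\label{eqga}
\la=\max\{R(\ep):s(\ep)=2\},\qquad \ga_{t+1}(x)=\de+\tfrac12\la\1 .
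\end{equation}
For $x\notin D$ put $\ga_{t+1}(x)=0$.

\begin{theorem}
\label{thdigital}
For $J=4$ we have $V^1_t=W_t$ for all $t$. Moreover, for $x\in\La_{t+1}$ and all
sign vectors $\ep$,
\begin{equation}
\label{eqmaj}
W_t(x+\ep)\le W_{t+1}(x)+(\ga_{t+1}(x),\ep).
\end{equation}
\end{theorem}

\begin{proof}
Outside $D$, \eqref{eqmaj} says that $W_t\le1$. Let $x\in D$, and identify $\ep$
with the set $A$ of its positive coordinates. We must show that
$R(A)\le\la(|A|-2)$.

The set function $R$ is sub-modular by Proposition \ref{proptwo}. It vanishes for
$|A|=2$ by \eqref{eqsep} and \eqref{eqFheat}. For $|A|=3$ the claim is the
definition of $\la$. Let $|A|=1$, and choose $B$ with $|B|=3$ and $R(B)=\la$.
If $A\subset B$, then $A$ and $B$ are the intersection and the union of two
sets of size two, so $R(A)+R(B)\le0$ by sub-modularity. Otherwise $A$ is the
complement of $B$, and the same inequality is \eqref{eqanti}. Hence
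$R(A)\le-\la$. Finally, sub-modularity gives
\[
R(\emptyset)\le R(\{1\})+R(\{2\})\le-2\la,\qquad
R(\{1,2,3,4\})\le R(\{1,2,3\})+R(\{1,2,4\})\le2\la .
\]
This proves \eqref{eqmaj}, and thus $\MC W_t\le W_{t+1}$. The opposite
inequality holds because some splitting gives equality in \eqref{eqbal}.
\end{proof}

\begin{corollary}
\label{corthree}
For $J=3$ the value $V^1_t$ equals
\begin{equation}
\label{eqw}
w_t(x)=\begin{cases}p_t(x_1)+p_t(x_2)+p_t(x_3)-p_t(x_1+x_2+x_3),
&\mbox{all pair sums}<0,\\ 1,&\mbox{otherwise.}\end{cases}
\end{equation}
For a non-constant $v\in\{-1,1\}^3$ we have $M_vw_t(x)=w_{t+1}(x)$, unless $x$ is
critical for the pair joined by $v$.
\end{corollary}

\begin{proof}
A fourth coordinate $x_4<-t$ cannot end positive, so adding it does not change
the value. If $x_4$ is sufficiently negative, then $F_t(x_i,s)=p_t(x_i)$ for $i\le3$
and $F_t(x_4,s)=-p_t(s-x_4)$. The vector $v$ extends to a balanced vector, and
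Proposition \ref{propbal} applies.
\end{proof}

\section{Common optimal moves along chains}
\label{secchain}

We keep $J=4$ and turn to the other values of $k$. On $\La_0$,
\begin{equation}
\label{eqmirror}
\begin{aligned}
\min(3,N(x))&=N(x)-1+\min(1,N(-x)),\\
\min(2,N(x))&=N(x)-2+\min(2,N(-x)).
\end{aligned}
\end{equation}
The mean of $N$ does not depend on the risk neutral law. Hence
\begin{equation}
\label{eqV34}
V^4_t(x)=\sum_ip_t(x_i),\qquad V^3_t(x)=\sum_ip_t(x_i)-1+W_t(-x).
\end{equation}
For a triple $I\subset\{1,2,3,4\}$, let $x_I$ be the restriction of $x$ to $I$.

\begin{theorem}
\label{thchain}
Let $J=4$. Then, with summation over the four triples $I$,
\begin{equation}
\label{eqV2}
V^2_t(x)=\begin{cases}\sum_ip_t(x_i)-\sum_I[1-w_t(-x_I)],& s(x)\le0,\\
2-\sum_I[1-w_t(x_I)],& s(x)>0.\end{cases}
\end{equation}
For each $k\in\{1,2,3,4\}$ and each chain in $\La_{t+1}$, at least two of the
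three splittings satisfy $M_vV^k_t=V^k_{t+1}$ at all points of the chain.
\end{theorem}

\begin{proof}
Let $k=1$, and let $x\le x'$ be critical for the pairs $e$ and $e'$ respectively.
The sum of $x'$ over $e$ is non-negative, so $e=e'$. By Proposition
\ref{propbal}, only the splitting that joins this pair can fail on the chain.
The cases $k=3,4$ follow from \eqref{eqV34}.

Let $k=2$, and denote the right side of \eqref{eqV2} by $U_t$. Say that a pair $e$
is {\it blocked} at $x$ if there is a triple $I\supset e$ such that either
$s(x)\le0$ and $-x_I$ is critical for $e$, or $s(x)>0$ and $x_I$ is critical for
$e$. Balanced moves preserve $s$. So Corollary \ref{corthree} gives
$M_vU_t(x)=U_{t+1}(x)$ unless $v$ joins a pair blocked at $x$.

Suppose that $x\le x'$, possibly with $x=x'$. Let $e$ be blocked at $x$ through $I$,
and let $e'$ be blocked at $x'$ through $I'$. We claim that $e=e'$.

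First let $s(x')\le0$. At $x'$, each of the triples $I,I'$ has non-negative pair
sums, at most one of which is zero. Suppose that $I\ne I'$, say $I=\{1,2,3\}$ and
$I'=\{1,2,4\}$. The non-negative numbers $x'_1+x'_3$ and $x'_2+x'_4$ add up to
$s(x')\le0$, so both vanish. So do $x'_2+x'_3$ and $x'_1+x'_4$. This gives two
zero sums in $I$, a contradiction. Thus $I=I'$. The sum of $x$ over $e'$ is
non-positive, which forces $e'=e$. The case $s(x)>0$ is the mirror image of this
one. Finally, let $s(x)\le0<s(x')$. The triples $I$ and $I'$ have a pair in
common. Its sum is non-negative at $x$ and non-positive at $x'$. So it vanishes
at both points, and this pair equals both $e$ and $e'$.

Consequently two splittings satisfy $M_vU_t=U_{t+1}$ on the whole chain.
It remains to show that $U_t=V^2_t$. By \eqref{eqmirror} and \eqref{eqp} it is
enough to do so for $s\le0$. On this part of $\La_0$ we have $N\le3$, and
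$1-w_0(-x_I)$ is the indicator that all coordinates in $I$ are positive. So
$U_0=\min(2,N)$, and playing the splittings just found gives $V^2_t\ge U_t$.

For the converse, note that $\min(2,N(x))\le N(x)-1+w_0(-x_I)$ on all of $\La_0$.
Therefore
\[
V^2_t(x)\le\sum_ip_t(x_i)-[1-w_t(-x_I)]
\]
for every triple $I$. The bracket is non-zero only if all pair sums in $I$ are
positive. Two different triples contain complementary pairs. So for $s\le0$ at
most one bracket is non-zero, and $V^2_t\le U_t$.
\end{proof}

\section{Prices and hedges for three and four colors}
\label{secback}

Fix the number of periods $n$, the initial prices $z$ and a $k$-best payoff $f$.
The possible final values of $g_i$ are $g_i^l=g_i(z^iu_i^ld_i^{n-l})$,
$l=0,\dots,n$. For $L\ge0$ put
\begin{equation}
\label{eqxL}
x_i(L)=2\,\#\{l:g_i^l>L\}-n-1 .
\end{equation}
The points $x(L)$ form a finite chain in $\La_n$. The inequality $g_i(S_n^i)>L$ is
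equivalent to $x_i(L)\pm Z_n^i>0$, with the upper sign for call type and the lower
sign for put type. Hence
\begin{equation}
\label{eqlayer}
f(S_n)=\int_0^\infty\min\big(k,N(x(L)\pm Z_n)\big)\,dL .
\end{equation}
Maximizing each layer separately, we get in a centered model, for any $J$,
\begin{equation}
\label{equpper}
(\BC^nf)(z)\le\int_0^\infty V^k_n(x(L))\,dL .
\end{equation}
Define also
\begin{equation}
\label{eqLij}
L_{ij}=\min_{0\le l\le n}\max(g_i^l,g_j^{n-l}),\qquad L_*=\max_{i<j}L_{ij}.
\end{equation}
Thus $L_{ij}$ is the payoff that Nature can force from the stocks $i$ and $j$ alone, by
moving them in opposite directions until maturity.

\begin{theorem}
\label{thmain}
Let the model be centered, let $J=3$ or $4$, and let $f=\max_ig_i(z^i)$ be a
best-of payoff. Write $x_i=x_i(L)$ and $s=\sum_ix_i$.

(i) For $J=3$,
\begin{equation}
\label{eqmain3}
(\BC^nf)(z)=L_*+\int_{L_*}^\infty\left[p_n(x_1)+p_n(x_2)+p_n(x_3)-p_n(s)\right]dL .
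\end{equation}
For $J=4$,
\begin{equation}
\label{eqmain4}
(\BC^nf)(z)=L_*+\int_{L_*}^\infty\sum_{i=1}^4
\Big(p_n(x_i)+\sum_{m\ge1}[p_n(ms+x_i)-p_n(ms-x_i)]\Big)dL .
\end{equation}
Both expressions are finite sums, and $\BC^nf$ is sub-modular.

(ii) Let Nature act as follows in each period. It computes \eqref{eqLij} for the
current prices and the remaining number of periods, and selects a pair with the
largest $L_{ij}$. Using one fair coin for all stocks, it moves the two selected
stocks in opposite directions. For $J=4$ it also moves the other two in opposite
directions. For $J=3$ the third stock follows either member of the pair.
The resulting law maximizes $\P(f(S_n)>L)$ among risk neutral laws for all $L$
simultaneously.

(iii) For $n\ge1$, a minimizer in \eqref{eqBell} for the function $\BC^{n-1}f$ is
\[
\ga^i=\pm\frac1{\rho\be_iz^i}\int_{L_*}^\infty\big(\ga_n(x(L))\big)_i\,dL,
\]
with $\ga_n$ from \eqref{eqga} and the sign from \eqref{eqlayer}. For $J=3$ one
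appends the coordinate $x_4=-n-1$ to $x(L)$.

If the $g_i$ are convex, then (i) and (iii) hold in the interval model as well.
\end{theorem}

\begin{proof}
If $J=3$, add a fourth stock with $g_4=0$. Then $x_4=-n-1$ and $L_{i4}\le L_{ij}$.
So $L_*$ is unchanged, and the rule in (ii) becomes a case of the rule for four
stocks. In view of Corollary \ref{corthree}, we may assume $J=4$.

One of the sets $\{l:g_i^l>L\}$ and $\{l:g_j^{n-l}>L\}$ is an initial segment of
$\{0,\dots,n\}$, and the other is a final segment. They cover this set if and only
if their sizes add up to at least $n+1$. Therefore
\begin{equation}
\label{eqequiv}
L<L_{ij}\iff x_i(L)+x_j(L)\ge0 .
\end{equation}
In particular, $x(L)\in D$ if and only if $L\ge L_*$.

By Theorem \ref{thdigital}, the largest risk neutral probability of
$\{f(S_n)>L\}$ is $W_n(x(L))$. After a first move $\ep$ it is
$W_{n-1}(x(L)\pm\ep)$. If $x(L)$ is critical for a pair, then by \eqref{eqequiv}
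this pair is the unique maximizer of $L_{ij}$, and the splitting in (ii) does not
join it. By Proposition \ref{propbal}, the first move of the rule thus preserves
the largest probability on average, for every $L$. As $n$ and $z$ are
arbitrary, the same is true of every later move. This proves (ii).

Integrating over $L$, we get equality in \eqref{equpper}, which is
\eqref{eqmain4}. For each $L$ the maps $z^i\mapsto x_i(L)$ are all monotone in the
same direction. So $\BC^nf$ inherits sub-modularity from $W_n$. Finally,
\[
(\BC^{n-1}f)(\xi\circ z)\le\int_0^\infty W_{n-1}(x(L)\pm\ep)\,dL,
\qquad \xi^iz^i-\rho z^i=\rho\be_iz^i\ep_i,
\]
and (iii) follows by integrating \eqref{eqmaj}. For $J=3$ one removes the
position in the added stock by averaging the resulting inequality over $\ep_4=\pm1$.
\end{proof}

Taking $g_i(w)=w$ in (ii), we obtain one risk neutral law that yields the hedge
prices of the calls on the maximum with all strikes. The rule still leaves Nature a
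choice of two splittings in each period. This freedom is enough to serve a
second, unrelated option.

\begin{theorem}
\label{thadd}
Let the model be centered and $J\le4$. Then equality holds in \eqref{equpper} for
every $k$-best payoff. If $f$ is a $k$-best payoff and $\tilde f$ is a
$\tilde k$-best payoff, each of either type and built from its own functions $g_i$, then
\[
\BC^n(f+\tilde f)=\BC^nf+\BC^n\tilde f .
\]
\end{theorem}

\begin{proof}
Adding stocks with zero payoff, assume $J=4$. After $m$ steps the layers of $f$
and $\tilde f$ are at the points $x(L)\pm Z_m$ and $\tilde x(L)\pm Z_m$. These
form two chains in $\La_{n-m}$. By Theorem \ref{thchain}, each chain excludes at
most one splitting. Let Nature use one that is not excluded. Under the resulting
law the value of every layer of both payoffs is a martingale. So this law attains
the bound \eqref{equpper} for $f$ and for $\tilde f$ at the same time.
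\end{proof}

Together with \eqref{eqW}, \eqref{eqV34} and \eqref{eqV2}, this prices all these
payoffs explicitly. For example, a seller of a call on the maximum and a put on the
minimum of four stocks saves no capital by hedging them jointly.

\begin{remark}
A payoff that gives weights $a_1\ge a_2\ge a_3\ge0$ to the best, the middle and the
worst of three performances is a sum of a $1$-best payoff, a $2$-best payoff and a
separable one. The last has the same mean under all risk neutral laws, so Theorem
\ref{thadd} prices these options too. Similarly, $\min_ig_i$ is $\sum_ig_i$ minus a
$(J-1)$-best payoff. So the theorem gives the lower price of worst-of options in the
centered binomial model with $J\le4$.
\end{remark}

\section{Five colors}
\label{secfive}

The restriction $J\le4$ cannot be removed from Theorem \ref{thmain}(ii), nor from
the equality in \eqref{equpper}.

\begin{theorem}
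\label{thfive}
For each $J\ge5$ there is a centered model with $n=11$ periods in which no risk
neutral law maximizes $\P(\max_iS^i_n>L)$ for all $L$. In this model
\eqref{equpper} is strict for a call on the maximum.
\end{theorem}

\begin{proof}
We first show that no law attains $V^1_{11}$ at both of the comparable points
\[
x=(-12,-4,-4,-4,-4),\qquad y=(-2,-4,-4,-4,-4).
\]
Since $\min(1,N)=N-(N-1)^+$, a law attains $V^1_t$ if and only if it minimizes the
{\it overlap} $\E(N-1)^+$. Deleting coordinates does not increase the overlap. So by
Corollary \ref{corthree}, if three negative coordinates have sum $c$ with $t$ steps to
go, then the overlap is at least $p_t(c)$.

At $x$ the first coordinate cannot end positive, and $F_{11}(-4,-16)=p_{11}(-4)$.
By Theorem \ref{thdigital} the minimal overlap at $x$ is zero. Take a law that
attains it. Its first step cannot raise three of the last four coordinates, because
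$p_{10}(-9)>0$. It raises two of them on average, so it raises exactly two almost
surely. Now use this law from $y$. With probability $1/2$ the first coordinate goes
up, and then three coordinates equal $-1,-3,-3$. So its overlap from $y$ is at least
\begin{equation}
\label{eqeleven}
\tfrac12p_{10}(-7)=11\cdot2^{-11}.
\end{equation}

We construct a better law from $y$. While all pair sums are negative, move the two
largest coordinates against the three smallest ones by a fair coin. As soon as a pair
sum reaches zero, move this pair in opposite directions until the end. Let $\theta$ be
the time of this switch, or $11$ if there is none. For a position $q$ with $t$ steps to
go, put
\[
\Psi_t(q)=\sum_{i<j<k}p_t(q_i+q_j+q_k).
\]
If there is no switch, then finally $N\le1$. If the switch occurs with $q_i+q_j=0$,
then finally $N\ge1$, and the conditional overlap is
\[
\sum_kp_t(q_k)-1=\sum_{k\ne i,j}p_t(q_i+q_j+q_k)\le\Psi_t(q).
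\]
So the overlap is at most the mean of $\Psi$ at time $\theta$. Initially
$\Psi_{11}(y)=6\cdot2^{-11}$.

Before $\theta$, every triple other than the lowest one changes its sum by $\pm1$. By
\eqref{eqp}, its term in $\Psi$ has mean increment zero. Suppose that $j$ steps have been
made, and that the lowest triple went down in $h$ of them. The sum of all coordinates is
then $-18+j-2h$. With $t=11-j$, the sum $c$ of the three smallest coordinates satisfies
\[
c+t\le\tfrac35(-18+j-2h)+11-j=\tfrac15(1-2j-6h).
\]
As $c+t$ is odd, $c+t\le-1$ and $p_t(c)=0$. The next step changes $c$ by $\pm3$. So the
mean increment of $\Psi$ is $2^{-t}$ if $c+t=-1$, and zero otherwise. The equality
$c+t=-1$ requires $j+3h\le3$, that is, $h=0$ and $j\le3$. The event $h=0$ has
probability at most $2^{-j}$. Hence the overlap is at most
\[
6\cdot2^{-11}+\sum_{j=0}^32^{-j}2^{-(11-j)}=10\cdot2^{-11},
\]
which is less than \eqref{eqeleven}.

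To realize $x$ and $y$ in a market, let the stocks $2,\dots,5$ have the same initial
price and the same interval. Let $K<K'$ be the fifth and the fourth largest of their twelve
possible final values. Choose $z^1$ and a small $\be_1$ so that all final values of the
first stock lie in $(K,K')$. Let any further stocks have all final values below $K$. For
the call with strike $K$, the first five coordinates of \eqref{eqxL} equal $x$ on one
interval of levels and $y$ on another. Every risk neutral law is strictly suboptimal on one
of these intervals. This applies in particular to a law attaining $\BC^{11}f$.
\end{proof}

\section{Three colors with arbitrary intervals}
\label{secsub}

In this section the intervals need not be centered, and $f$ is any sub-modular payoff.
The obstacle noted in \cite{Ko11} to iterating the three-color formula is that $\BC$
might destroy sub-modularity. What the iteration needs, however, is only sub-modularity on
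each {\it binomial grid} $\{(z^i(u_i/d_i)^{l_i})_{i\le3}:l\in\Z^3\}$, and this property
survives.

Put $q_i=(\rho-d_i)/(u_i-d_i)$. In the coordinates $l$ of the grids, $\BC$ becomes
\[
(\MC_q\phi)(l)=\max\{\E\phi(l+\eta):\ \eta\in\{0,1\}^3,\ \E\eta=q\}.
\]
For $\{i,j,k\}=\{1,2,3\}$ put $\theta_i=q_j+q_k-1$, with positive and negative parts
$\theta_i^{\pm}$, and put $A_i\phi(l)=\frac12[\phi(l+e_i)+\phi(l+\1-e_i)]$.

\begin{theorem}
\label{thsub}
Let $J=3$ and $0<d_i<\rho<u_i$. If $\phi$ is sub-modular on $\Z^3$, then so is $\MC_q\phi$.
If $\sum q_i\le1$ or $\sum q_i\ge2$, then $\MC_q$ acts on such functions as a fixed convex
combination of shifts. Otherwise
\begin{equation}
\label{eqthreeterm}
(\MC_q\phi)(l)=\sum_i[\theta_i^-\phi(l+e_i)+\theta_i^+\phi(l+\1-e_i)]
+\Big(1-\sum_i|\theta_i|\Big)\max_iA_i\phi(l).
\end{equation}
Thus for a sub-modular payoff these one-period formulas are valid in every period.
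\end{theorem}

\begin{proof}
The one-period formulas are a compact form of those in \cite{HuKo}, \cite{Ko11}, and we
derive them for completeness. Identify $\eta$ with a subset of $\{1,2,3\}$. Among the
optimal laws choose one that minimizes the second moment of the size of this subset.
Suppose that it charges $A$ and $B$ with $|B|\ge|A|+2$. Then $A\subset B$. For
$i\in B\setminus A$, move equal masses from $A,B$ to $A\cup\{i\},B\setminus\{i\}$. This
keeps $\E\eta$, does not decrease $\E\phi$, and decreases the second moment, a
contradiction. So the law is carried by two consecutive sizes.

If $\sum q_i\le1$ or $\sum q_i\ge2$, there is only one such law. Otherwise the sizes are one
and two, and the condition $\E\eta=q$ reads $\P(\eta=\1-e_i)-\P(\eta=e_i)=\theta_i$. These
equations fix the masses $\theta_i^\pm$. The remaining mass $1-\sum|\theta_i|\ge0$ can be
distributed freely among the three pairs of opposite vertices. This gives \eqref{eqthreeterm}.

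It remains to show that $\psi=\max_iA_i\phi$ is sub-modular. It suffices to consider unit
squares. By symmetry we need only prove that, for all $i,j$,
\[
A_i\phi(0)+A_j\phi(e_1+e_2)\le\psi(e_1)+\psi(e_2).
\]
For $i=j$ this holds because $A_i\phi$ is sub-modular. Up to exchanging the first two
coordinates, three cases remain. In each of them the left side is bounded by the expression
in the middle column below. After cancelling common terms, this bound is the sub-modularity
inequality in the last column.
\[
\begin{array}{c|c|c}
(i,j)&\mbox{bound}&\mbox{inequality}\\ \hline
(1,2)&A_3\phi(e_1)+A_3\phi(e_2)&\phi(1,0,0)+\phi(2,1,1)\le\phi(1,0,1)+\phi(2,1,0)\\
(1,3)&A_1\phi(e_1)+A_3\phi(e_2)&\phi(1,0,0)+\phi(2,2,0)\le\phi(2,0,0)+\phi(1,2,0)\\
(3,1)&A_3\phi(e_1)+A_1\phi(e_2)&\phi(0,0,1)+\phi(1,2,1)\le\phi(1,0,1)+\phi(0,2,1)
\end{array}
\]
Each bound is at most $\psi(e_1)+\psi(e_2)$, which completes the proof.
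\end{proof}

In this generality we obtain a recursion and not a closed form. The reflections of Section
\ref{secone} require $q_i=1/2$.

\section{Solving the nonlinear Black-Scholes equation}
\label{seclimit}

We now use the scaling of \cite{Ko11}:
\begin{equation}
\label{eqscale}
\tau=T/n,\qquad \rho=1+r\tau,\qquad u_i=1+\si_i\sqrt\tau,\qquad d_i=1-\si_i\sqrt\tau,
\end{equation}
with $r\ge0$ and arbitrary $\si_i>0$. In terms of the time to maturity $T$, the
corresponding nonlinear Black-Scholes equation is
\begin{equation}
\label{eqBS}
\frac{\pa h}{\pa T}=-rh+r\Big(z,\frac{\pa h}{\pa z}\Big)
+\frac12\max_{\ep\in\{-1,1\}^J}\sum_{i,j}\ep_i\ep_j\si_i\si_jz^iz^j
\frac{\pa^2h}{\pa z^i\pa z^j}.
\end{equation}

For $y\in\R^J$ put $W(y)=1$ if some pair sum is non-negative. Otherwise, with
$s=\sum_iy_i$, put
\begin{equation}
\label{eqWcont}
W(y)=\begin{cases}\sum_i\Phi(y_i)-\Phi(s),&J=3,\\[1mm]
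\sum_i\Big(\Phi(y_i)+\sum_{m\ge1}[\Phi(ms+y_i)-\Phi(ms-y_i)]\Big),&J=4.\end{cases}
\end{equation}
Let $\mu_i=\log z^i+(r-\si_i^2/2)T$.

\begin{theorem}
\label{thlimit}
Let $J=3$ or $4$, and let $f(z)=\max_i(z^i-K_i)^+$ with $K_i\ge0$. Under \eqref{eqscale}, the
hedge prices of the interval model converge, as $n\to\infty$, to
\begin{equation}
\label{eqlimit}
h(T,z)=e^{-rT}\int_0^\infty W(y(L))\,dL,\qquad
y_i(L)=\frac{\mu_i-\log(K_i+L)}{\si_i\sqrt T}.
\end{equation}
The function $h$ is a viscosity solution of \eqref{eqBS} for $T>0$ and $z\in(0,\infty)^J$,
with initial value $f$.
\end{theorem}

\begin{proof}
The interval $[d_i,u_i]$ lies between the two intervals centered at $\rho$ with half-widths
$\si_i\sqrt\tau\mp r\tau$. By \eqref{eqBell}, prices in the interval model increase with the
intervals. So it is enough to prove convergence for centered models with
$\be_i=\si_i\sqrt\tau+O(\tau)$. For them, Theorem \ref{thmain} gives
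$\BC^nf=\int_0^\infty V^1_n(x(L))\,dL$.

We have $\frac n2\log(u_id_i)\to(r-\si_i^2/2)T$ and
$\frac{\sqrt n}2\log(u_i/d_i)\to\si_i\sqrt T$. By \eqref{eqSn} and \eqref{eqxL}, it follows that
$x(L)/\sqrt n\to y(L)$ for $L>0$. If $y(L)$ has a positive pair sum, then $V^1_n(x(L))=1$ for
large $n$. If all its pair sums are negative, then each term of \eqref{eqF} or \eqref{eqw}
converges to its counterpart in \eqref{eqWcont} by the central limit theorem. For $J=4$ the
series can be passed to the limit, because \eqref{eqneg} and Hoeffding's inequality give
\[
p_n(ms\pm x_i)\le\exp\{-(m-1)^2s^2/(2n)\},
\]
and $s^2/n$ has a positive limit. The largest pair sum of $y(L)$ is strictly decreasing in
$L$. Hence $V^1_n(x(L))\to W(y(L))$ for all $L>0$ with at most one exception.

Next, $\E(S^i_n)^2=(z^i)^2\rho^{2n}(1+\be_i^2)^n$ is bounded in $n$. So for some constant $C$,
\[
V^1_n(x(L))\le\min\Big(1,\sum_i\P(S^i_n>L)\Big)\le\min(1,CL^{-2}).
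\]
Dominated convergence proves \eqref{eqlimit}. The same argument works when $\tau\to0$,
$n\tau\to T>0$ and the initial prices converge to $z$. So the convergence is locally uniform
and $h$ is continuous. The bound $|\BC^nf(z)-f(z)|\le\sum_i\E|S^i_n-z^i|$ shows that
$h(T,\cdot)\to f$ locally uniformly as $T\to0$.

For smooth $\psi$, Taylor's formula in the centered model gives, locally uniformly in $z$,
\[
\BC\psi=\psi+r\tau\Big(z,\frac{\pa\psi}{\pa z}\Big)
+\frac\tau2\max_{\E\ep=0}\E\sum_{i,j}\ep_i\ep_j\si_i\si_jz^iz^j
\frac{\pa^2\psi}{\pa z^i\pa z^j}+o(\tau).
\]
The sum is even in $\ep$, so the maximum over laws equals the maximum over sign vectors. Thus
the monotone scheme $\rho^{-1}\BC$ is consistent with \eqref{eqBS}. A locally uniform limit of a
monotone consistent scheme is a viscosity solution. This is the part of the argument of
Barles and Souganidis \cite[proof of Theorem 2.1]{BaSo} that needs no comparison principle.
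\end{proof}

For a common strike the integral can be evaluated. To a non-zero vector $a$ of non-negative
integers attach a fictitious log-normal asset with parameters
\[
\frac1{\si_a}=\sum_i\frac{a_i}{\si_i},\qquad \mu_a=\si_a\sum_i\frac{a_i\mu_i}{\si_i}.
\]
Its undiscounted Black-Scholes call price is
\begin{equation}
\label{eqCa}
C_a(K)=\int_K^\infty\Phi\Big(\frac{\mu_a-\log w}{\si_a\sqrt T}\Big)dw
=e^{\mu_a+\si_a^2T/2}\,\Phi(b+\si_a\sqrt T)-K\Phi(b),
\end{equation}
where $b=(\mu_a-\log K)/(\si_a\sqrt T)$. For $a=e_i$ this is the call on the $i$th stock.
Define the effective strike
\[
K_*=\max\Big(K,\ \max_{i<j}\exp\frac{\si_j\mu_i+\si_i\mu_j}{\si_i+\si_j}\Big).
\]

\begin{corollary}
\label{corcall}
Under \eqref{eqscale}, the limiting hedge price $h$ of $(\max_iz^i-K)^+$ is given for $J=3$ by
\[
e^{rT}h=K_*-K+\sum_{i=1}^3C_{e_i}(K_*)-C_{\1}(K_*),
\]
and for $J=4$ by the absolutely convergent series
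\[
e^{rT}h=K_*-K+\sum_{i=1}^4\Big(C_{e_i}(K_*)
+\sum_{m\ge1}\big[C_{m\1+e_i}(K_*)-C_{m\1-e_i}(K_*)\big]\Big).
\]
For the option on the best of the stocks and cash $K$, the term $-K$ is omitted.
\end{corollary}

\begin{proof}
With $w=K+L$ we have $(a,y(L))=(\mu_a-\log w)/(\si_a\sqrt T)$. So, for $L>0$, all pair sums of
$y(L)$ are negative exactly when $w>K_*$. Each term of \eqref{eqWcont} then integrates to
\eqref{eqCa}. For $J=4$ we have $|y_i|<|s|$ by \eqref{eqneg}. So the intervals with end points
$ms\pm y_i$, $m\ge1$, cover each point at most twice, and
\[
\sum_{m\ge1}|\Phi(ms+y_i)-\Phi(ms-y_i)|\le2\Phi(s+y_i)+2\Phi(s-y_i).
\]
The right side is integrable in $w$, which justifies integration term by term.
\end{proof}

For example, let $z^i=K=100$, $r=0$, $T=1$ and $\si=(0.2,0.3,0.4)$. Then $K_*=100$, and the three
calls cost about $35.74$ together. The fictitious call costs about $2.07$, so the hedge price is
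about $33.67$.

\begin{remark}
The same computation applies to the additive payoff $\max_{i\le4}\si_iZ_n^i$. Negative levels are
exceeded surely under the optimal law, and for $L>0$ one has $y_i(L)=-L/\si_i$. Put
$\kappa=\sum_i\si_i^{-1}$. Using $\int_0^\infty\Phi(-cL)\,dL=1/(c\sqrt{2\pi})$ and the partial
fraction expansion of the cotangent, we find that the value divided by $\sqrt n$ tends to
\[
\frac1\kappa\sqrt{\frac\pi2}\,\sum_{i=1}^4\cot\frac{\pi}{\kappa\si_i}.
\]
When all $\si_i=1/2$ this equals $\sqrt{\pi/8}$, the constant found for four experts in \cite{BEZ2}.
\end{remark}

For five or more stocks, \eqref{equpper} remains an upper bound, and Theorem \ref{thfive} shows that
it can be strict in discrete time. We do not know a formula for the price in that case, nor have we
proved that the gap persists in the diffusion limit.

\end{document}
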